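\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{hyp}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ta}{\widetilde{\alpha}_n}
\newcommand{\tP}{\widetilde{\mathbb{P}}_n}
\newcommand{\tG}{\widetilde{\mathbb{G}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\mathrm{Var}}

\title{Raking-ratio empirical process with a growing number of learned partitions: sharp thresholds and critical drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albertus proved a strong Gaussian approximation for the empirical process raked a fixed number of times on estimated margins. We let the number of steps, the partitions and the sources vary with the sample size $n$, with no assumption on how the partitions intersect. Apart from the coupling error of the ordinary empirical process, the approximation error is $K/\sqrt n+\sqrt{n/n_*}$ up to logarithms. Here $K$ is the sum over the steps of the inverse of the smallest cell probability, and $n_*$ is an effective size of the sources which reflects their dependence. Both terms are attained. The Gaussian limit holds as soon as $K=o(\sqrt n)$ and $n=o(n_*)$, and neither condition can be weakened in general. When $K$ is of order $\sqrt n$ the process remains asymptotically Gaussian, but acquires a drift which we compute.\\

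\noindent\textit{Keywords:} Raking ratio, iterative proportional fitting, empirical processes, strong approximation, estimated margins, growing dimension.\\

\noindent\textit{MSC Classification:} 62G20, 62G30, 60F17, 60F05.
\end{abstract}

\section{Introduction}

\textbf{Description.} Raking reweights a sample of size $n$ one partition at a time. At step $N$ the weights in each cell of the $N$-th partition are multiplied by a common factor, so that the cell receives a prescribed mass. In the learning model of Albertus~\cite{Alb}, the prescribed masses are frequencies observed by a source on $n_N$ individuals. Theorem 2.1 of~\cite{Alb} couples the resulting processes $\ta^{(N)}$ with raked Brownian bridges $\G_n^{(N)}$ so that, with probability at least $1-n^{-2}$,
\begin{equation}\label{old}
\max_{N\le N_0}\|\ta^{(N)}-\G_n^{(N)}\|_\F\le d_0\Big(v_n^{\mathrm{BM}}+\sqrt{\frac{n\log n}{\min_{N}n_N}}\Big),
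\end{equation}
where $v_n^{\mathrm{BM}}$ is the rate of Berthet and Mason~\cite{BM} for the ordinary empirical process. The number $N_0$ and the partitions are fixed, and the constant $d_0$ grows at least exponentially with $N_0$. This leaves open how many sources one can afford to use, and how large they must then be.\medskip

\noindent\textbf{Literature.} The algorithm goes back to Deming and Stephan~\cite{DS}, and its entropic interpretation to Ireland and Kullback~\cite{IK} and Csisz\'ar~\cite{Cs}. Bickel, Ritov and Wellner~\cite{BRW} studied efficient estimation with two known margins on slowly refining partitions. Albertus and Berthet~\cite{AB} introduced the raked process and approximated it for exact margins and fixed $N_0$. The closest result with a growing number of steps is due to Liu, Mehta, Pal and Harchaoui~\cite{LMPH}. For one function and two alternating partitions they expand the mean squared error with a remainder $N_0^6n^{-3/2}$, up to logarithms, which allows about $n^{1/12}$ steps. They also bound the effect of misspecified margins. A growing number of constraints has been treated for least squares calibration and control variates~\cite{CGS,PS}, where the constraints are imposed simultaneously and the estimator has a closed form. That the bias of moment-based estimators can grow with the number of constraints is known from Newey and Smith~\cite{NS}. The variance added by estimated totals is studied in fixed dimension in~\cite{HI,DV}.\medskip

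\noindent\textbf{Learning from many sources.} To summarize our results, take $N_0$ arbitrary partitions whose cells have probability at least $p$, and sources of common size $n'$. The usual Gaussian limit holds if $N_0/p=o(\sqrt n)$ and
\begin{itemize}
\item $n'/n\to\infty$, when the sources are independent or all read the same sample;
\item $n'/(N_0n)\to\infty$, when nothing is known about their dependence.
\end{itemize}
The thresholds $\sqrt n$ and $N_0n$ are exact in the worst case. At $N_0/p\asymp\sqrt n$ we identify the limit. If the sources and the sample are all independent, $n'\ge n$ suffices once the noise of the sources is included in the Gaussian process. We also give a version of~\eqref{old} whose constant depends only on the class $\F$, and show that its two raking terms are optimal up to logarithms.

The proofs rest on an exact formula. The error of the nonlinear algorithm is the scalar product, in a tensor space, of a \emph{linear} statistic with a vector built from the raking factors. The first is controlled by Pythagoras' theorem and the second by an entropy inequality, so that no constant factor is lost at each step.\medskip

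\noindent\textbf{Organization.} Section~\ref{not} fixes the notation, Section~\ref{res} states the results and Section~\ref{app} draws two statistical consequences. The proofs are in Section~\ref{prf}. Appendix~\ref{cpl} supplies a finite-dimensional coupling.

\section{Results of the paper}

\subsection{Main notation}\label{not}

\textbf{Framework.} The variables $X_1,\dots,X_n$ are i.i.d.\ with law $P$ on a measurable space $\mathcal X$. Their empirical measure is $\PP_n$, and $\alpha_n=\sqrt n(\PP_n-P)$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.\medskip

\noindent\textbf{Class of functions.} As in~\cite{Alb}, $\F$ is a pointwise measurable class, uniformly bounded by $M_\F$, which satisfies one of the following conditions for $0<\varepsilon\le1$.

\begin{hyp}[VC]
For every discrete probability $Q$, the class $\F$ is covered by $c_0\varepsilon^{-\nu_0}$ balls of radius $\varepsilon$ in $L^2(Q)$.
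\end{hyp}
\begin{hyp}[BR]
The class $\F$ is covered by $\exp(b_0^2\varepsilon^{-2r_0})$ brackets of size $\varepsilon$ in $L^2(P)$, where $0<r_0<1$.
\end{hyp}

\noindent The supremum norm over $\F$ is $\|\cdot\|_\F$. The letters $c,C$ denote positive universal constants, and $C_\F$ a constant depending only on $M_\F$ and on the constants in (VC) or (BR). We set
\[
v_n=\Big(\frac{\log n}{\sqrt n}\Big)^{1/(1+\nu_0)}\sqrt{\log n}\ \text{ under (VC)},\qquad v_n=(\log n)^{-(1-r_0)/2r_0}\ \text{ under (BR)}.
\]
In both cases $v_n=O(v_n^{\mathrm{BM}})$. This term does not involve raking and we do not try to optimize it.\medskip

\noindent\textbf{Partitions.} For $1\le N\le N_0$ let $\A^{(N)}=\{A_1^{(N)},\dots,A_{m_N}^{(N)}\}$ be a nonrandom measurable partition with $p_N=\min_jP(A_j^{(N)})>0$. The number $N_0$ and the partitions may depend on $n$. Put
\[
K=\sum_{N=1}^{N_0}\frac1{p_N},\qquad \kappa=\frac K{\sqrt n}.
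\]
Then $K\ge\sum_Nm_N$, with equality for equiprobable cells. Let $\Pi_k$ be the conditional expectation given $\A^{(k)}$ under $P$, and let
\[
T_k=I-\Pi_k,\qquad T_{k,N}=T_{k+1}\cdots T_N,\qquad S_N=T_{0,N},\qquad h_{k,N}(f)=\Pi_kT_{k,N}f,
\]
with $T_{N,N}=I$. Thus $S_Nf=f-\sum_{k\le N}h_{k,N}(f)$.\medskip

\noindent\textbf{Auxiliary information.} The $N$-th source reports a probability $\PP'_N$ on $\A^{(N)}$. The counts $n_N\PP'_N(A_j^{(N)})$ are multinomial with $n_N$ trials and probabilities $P(A_j^{(N)})$. The effective size $n_*$ is defined by either of two hypotheses.

\begin{hyp}[GR]
The sources are divided into groups, and within each group they are mutually independent. We set $1/n_*=\sum_I1/\min_{N\in I}n_N$, the sum being over the groups $I$.
\end{hyp}
\begin{hyp}[CS]
All the $\PP_N'$ are computed from one i.i.d.\ sample with law $P$ and size $n_*$.
\end{hyp}

\noindent Hypothesis (GR) always holds with singletons, and then $1/n_*=\sum_N1/n_N$. The sources may depend on $X_1,\dots,X_n$ in any way. We say that (IND) holds if the sample and all the sources are mutually independent, and we then take $n_*=\min_Nn_N$. Throughout we assume
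\[
\lambda=\sqrt{n/n_*}\le1 .
\]

\noindent\textbf{Empirical measures and processes.} Starting from $\tP^{(0)}=\PP_n$, let
\[
\tP^{(N)}(f)=\sum_{j=1}^{m_N}\frac{\PP'_N(A_j^{(N)})}{\tP^{(N-1)}(A_j^{(N)})}\,\tP^{(N-1)}(f\one_{A_j^{(N)}}),\qquad \ta^{(N)}=\sqrt n(\tP^{(N)}-P).
\]
A step is skipped if one of its denominators vanishes. With $\eta_k=\PP_k'-P$, the linear contribution of the sources is
\[
\beta_n^{(N)}(f)=\sqrt n\sum_{k=1}^N\eta_k(h_{k,N}(f)).
\]

\noindent\textbf{Gaussian processes.} Let $\G,\G'_1,\dots,\G'_{N_0}$ be independent $P$-Brownian bridges, and define
\[
\G^{(N)}(f)=\G(S_Nf),\qquad \tG^{(N)}(f)=\G^{(N)}(f)+\sum_{k=1}^N\sqrt{\frac n{n_k}}\,\G_k'(h_{k,N}(f)).
\]
Since $\G^{(N)}(f)=\G^{(N-1)}(T_Nf)$, the first process is the raked bridge of~\cite{AB,Alb}. The drift is
\begin{equation}\label{drift}
b^{(N)}(f)=-\sum_{k=1}^N\sum_{A\in\A^{(k)}}\frac{\mathrm{Cov}\big(\G^{(k-1)}(\one_A),\G^{(k-1)}(\one_AT_{k-1,N}f)\big)}{P(A)} .
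\end{equation}
The Cauchy--Schwarz inequality gives $|b^{(N)}(f)|\le K\|f\|_P$.

\subsection{Main results}\label{res}

We begin with a linearization in which the partitions enter only through $K$.

\begin{pro}\label{lin}
Suppose $K\le\sqrt n$. There is an event $B$ with $\PP(B^c)\le C\exp(-cn/K^2)$ on which no step is skipped, and such that for all $N\le N_0$ and $2\le q\le4n/K$,
\[
\Big\|\one_B\big\|\ta^{(N)}-\alpha_n\circ S_N-\beta_n^{(N)}\big\|_\F\Big\|_q\le C_\F\frac{qK}{\sqrt n},\qquad
\Big\|\|\beta_n^{(N)}\|_\F\Big\|_q\le C_\F\sqrt{\frac{qn}{n_*}} .
\]
\end{pro}

\noindent It leads to the following strong approximation.

\begin{thm}\label{strong}
There are $d_0,n_0$, depending only on $M_\F$ and on the constants in (VC) or (BR), with the following property. If $n\ge n_0$ and $K(\log n)^{3/2}\le\sqrt n$, then an extension of the probability space carries a version $\G_n$ of $\G$ such that
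\begin{equation}\label{new}
\PP\left(\max_{N\le N_0}\|\ta^{(N)}-\G_n^{(N)}\|_\F>d_0\Big(v_n+\sqrt{\frac{n\log n}{n_*}}+\frac{K(\log n)^{3/2}}{\sqrt n}\Big)\right)<\frac1{n^2}.
\end{equation}
Under (IND) it also carries a version $(\tG_n^{(N)})_{N\le N_0}$ of $(\tG^{(N)})_{N\le N_0}$ such that
\begin{equation}\label{newind}
\PP\left(\max_{N\le N_0}\|\ta^{(N)}-\tG_n^{(N)}\|_\F>d_0\Big(v_n+\frac{K(\log n)^{3/2}}{\sqrt n}\Big)\right)<\frac1{n^2}.
\end{equation}
\end{thm}

\noindent For fixed $N_0$ and fixed partitions, the last term of~\eqref{new} is $O(v_n)$ and $n_*\ge\min_Nn_N/N_0$. So~\eqref{new} contains~\eqref{old} whenever $\min_Nn_N\ge N_0n$, and in particular whenever the bound~\eqref{old} tends to zero.

For convergence in law the logarithms are not needed, and the critical order $K\asymp\sqrt n$ can be reached. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\F)$, defined with outer expectations.

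\begin{thm}\label{weak}
Fix $P$ and $\F$, let $n\to\infty$, and let $N=N(n)\le N_0(n)$.
\begin{enumerate}
\item[(a)] If $K=O(\sqrt n)$ and $n=o(n_*)$, then
\[
d_{BL}\big(\ta^{(N)},\ \G^{(N)}+b^{(N)}/\sqrt n\big)\to0 .
\]
In this range, therefore, $d_{BL}(\ta^{(N)},\G^{(N)})\to0$ if and only if $\|b^{(N)}\|_\F=o(\sqrt n)$. This is always the case when $K=o(\sqrt n)$.
\item[(b)] If $K=o(\sqrt n)$ and (IND) holds, then $d_{BL}(\ta^{(N)},\tG^{(N)})\to0$.
\end{enumerate}
\end{thm}

\noindent The dependence on $K$ and $n_*$ cannot be improved, even for a single function.

\begin{thm}\label{lower}
Let $P$ be uniform on $[0,1]$ and $f=\one_{[0,1/2]}-\one_{(1/2,1]}$. There is a universal $c>0$ with the following property. Take any $n$, any $N_0\ge2$, any even $m\ge 2$, any sizes $n_1,\dots,n_{N_0}$ and any division into groups such that
\[
\rho=\frac{N_0m}{\sqrt n}+\sqrt{\frac n{n_*}}\le c .
\]
Then there are $N_0$ partitions into $m$ equiprobable cells, and sources satisfying (GR) with these sizes and groups, such that every random variable $W$ with the law of $\G^{(N_0)}(f)$, on any extension of the probability space, satisfies
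\[
\PP\big(|\ta^{(N_0)}(f)-W|\ge c\rho\big)\ge c\rho^2 .
\]
\end{thm}

\noindent Here $K=N_0m$, and $c\rho^2\ge c/n>n^{-2}$ for large $n$. Hence the last two terms of~\eqref{new} are optimal up to their logarithmic factors. Moreover, the centered Gaussian limit can fail when either $K/\sqrt n$ or $n/n_*$ tends to an arbitrarily small positive constant. These are worst-case statements. Particular sequences of partitions may behave well for $K\gg\sqrt n$, a range which we do not treat.

\subsection{Statistical applications}\label{app}

\textbf{Size of the sources.} The function $T_{k,N}f$ is the sum of $T_{k-1,N}f$ and $h_{k,N}(f)$, which are uncorrelated. Therefore
\begin{equation}\label{var}
\Var\,\tG^{(N)}(f)=\Var_P(f)-\sum_{k=1}^N\Big(1-\frac n{n_k}\Big)\Var_P(h_{k,N}(f)).
\end{equation}
By Theorem~\ref{weak}(b), under (IND) and $K=o(\sqrt n)$, raking does not increase the asymptotic variance as long as each source is at least as large as the sample. For dependent sources the situation is different. By Theorem~\ref{lower}, about $n^{1/4}$ sources with sizes of order $n^{5/4}$ can invalidate the approximation by $\G^{(N_0)}$, although $n\log n=o(\min_Nn_N)$.\medskip

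\noindent\textbf{$Z$-test.} Under the assumptions of Theorem~\ref{weak}(b), the raked $Z$-test normalized by the square root of~\eqref{var} has its nominal asymptotic level, provided that this variance stays away from zero. Too many partitions destroy the level, however accurate the sources are. In the first example of Section~\ref{plower}, take $N_0\sim\theta\sqrt n$ partitions into two halves and $n=o(n_*)$. Then $\G^{(N_0)}(f)$ is standard normal, whereas Theorem~\ref{weak}(a) shows that $\ta^{(N_0)}(f)$ converges in law to $\mathcal N(\theta/8,1)$.

\section{Proof}\label{prf}

By pointwise measurability we may assume that $\F$ is countable. We use bounded functions $g$ with values in arbitrary finite-dimensional Euclidean spaces. Measures and operators act on them coordinatewise, and no constant depends on the dimension. For $v\in E$ and $z\in E\otimes V$ we write $\ip vz\in V$ for the contraction, so that $|\ip vz|\le|v||z|$. Put
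\[
\delta_k=\tP^{(k)}-P,\qquad L_k(g)=\delta_0(S_kg),
\]
\[
[g]=\|g\|_P+\|g\|_\infty/\sqrt K,\qquad \omega_q=\sqrt q\,\big(1+\kappa+\sqrt{qK/n}\big).
\]
A function $h$ which is constant on the cells of $\A^{(k)}$ satisfies $\|h\|_\infty\le p_k^{-1/2}\|h\|_P$. Pythagoras' theorem and the Cauchy--Schwarz inequality then give
\begin{equation}\label{pyth}
\sum_{k\le N}\|h_{k,N}(g)\|_P^2\le\|g\|_P^2,\qquad [T_{k,N}g]\le2[g].
\end{equation}
By Theorem 4.1 of Pinelis~\cite{Pin}, independent centered Euclidean vectors with $|\zeta_i|\le a$ satisfy
\begin{equation}\label{ros}
\Big\|\sum_i\zeta_i\Big\|_q\le C\Big(\sqrt q\,\Big(\sum_i\E|\zeta_i|^2\Big)^{1/2}+qa\Big),\qquad q\ge2 .
\end{equation}
In particular $\|\delta_0(g)\|_q\le C\omega_q[g]/\sqrt n$.

Let $e_k=(\one_A)_{A\in\A^{(k)}}$ and $\phi_k=(\one_A/P(A))_{A\in\A^{(k)}}$, so that $|e_k|=1$ and $|\phi_k|\le1/p_k$ pointwise. If step $k$ is not skipped, it multiplies the current measure by $r_k=1+\ip{u_k}{e_k}$, where $u_k$ has coordinates $\PP'_k(A)/\tP^{(k-1)}(A)-1$. Split $g=T_kg+\Pi_kg$ and note that $P(r_kT_kg)=0$. This gives
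\begin{equation}\label{rec}
\delta_k(g)=\delta_{k-1}(r_kT_kg)+\eta_k(\Pi_kg).
\end{equation}
Recursions of this kind are also the starting point of~\cite{AB,Alb,LMPH}. We now remove the random factor $r_k$ from~\eqref{rec} by enlarging the space of values, with product vectors like those of a Fock space. Let $w_k=1/(Kp_k)$, so that $\sum_kw_k=1$. In $\R\oplus\R^{m_k}$ put $o_k=(1,0)$ and $\chi_k(x)=(1,\sqrt{w_k}\,e_k(x))$, and let
\[
O_k=\bigotimes_{l\le k}o_l,\qquad\bar\chi_k=\bigotimes_{l\le k}\chi_l,\qquad U_k=\bigotimes_{l\le k}(1,u_l/\sqrt{w_l}).
\]
At every point, $|\bar\chi_k|^2$ equals the constant $\gamma_k=\prod_{l\le k}(1+w_l)\in[1,e]$. Define
\begin{equation}\label{lift}
\Lambda_0(g)=\delta_0(g),\qquad\Lambda_k(g)=\Lambda_{k-1}(\chi_k\otimes T_kg)+O_k\otimes\eta_k(\Pi_kg).
\end{equation}
This is linear in $(\delta_0,\eta_1,\dots,\eta_k)$, with nonrandom coefficients. Since $\ip{o_k}{\chi_k}=1$, induction gives
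\begin{equation}\label{vac}
\ip{O_N}{\Lambda_N(g)}=L_N(g)+\beta_n^{(N)}(g)/\sqrt n .
\end{equation}
Finally, with sums and maxima over $1\le k\le N_0$ and $A\in\A^{(k)}$, let
\[
\Xi^2=\sum_{k,A}\frac{|\delta_0(\bar\chi_k\one_A)|^2}{P(A)},\qquad\Xi'^2=\sum_{k,A}\frac{\eta_k(A)^2}{P(A)},\qquad\Theta=\sqrt K(\Xi+\Xi'),
\]
\[
\Gamma=\max_{k,A}\frac{|\Lambda_{k-1}(\one_A)|+|\delta_0(A)|+|\eta_k(A)|}{P(A)},\qquad B_t=\Big\{\Theta\le t,\ \Gamma\le\tfrac12e^{-18t^2}\Big\}.
\]

\begin{lem}\label{det}
On $B_t$ no step is skipped, and for all $N\le N_0$ and all $g$,
\begin{align}
|\delta_N(g)|&\le e^{18t^2}|\Lambda_N(g)|,\label{det1}\\
|\delta_N(g)-L_N(g)-\beta_n^{(N)}(g)/\sqrt n|&\le6e^{18t^2}\,\Theta\,|\Lambda_N(g)|.\label{det2}
\end{align}
\end{lem}

\begin{proof}
We have $\ip{(1,u_k/\sqrt{w_k})}{\chi_k}=r_k$ and $\ip{U_k}{O_k}=1$. Compare~\eqref{rec} with~\eqref{lift} and use induction on $k$, for all spaces of values at once. As long as no step has been skipped, we obtain the exact formula
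\begin{equation}\label{exact}
\delta_k(g)=\ip{U_k}{\Lambda_k(g)} .
\end{equation}
Also $|U_k|^2\le\exp H_k$, where $H_k=K\sum_{l\le k}p_l|u_l|^2$. We show by induction on $k$ that, on $B_t$, we have $H_k\le36\Theta^2$ and
\begin{equation}\label{range}
\PP_n(A),\ \PP_l'(A),\ \tP^{(l-1)}(A)\in[P(A)/2,3P(A)/2]\qquad(l\le k,\ A\in\A^{(l)}).
\end{equation}
Assume this for $k-1$. By~\eqref{exact}, $|\delta_{k-1}(A)|\le e^{18t^2}\Gamma P(A)\le P(A)/2$ for $A\in\A^{(k)}$. So~\eqref{range} holds for $k$ and step $k$ is performed.

Let $\mathrm{KL}_l$ be the Kullback--Leibler divergence on $\A^{(l)}$, and $|\nu|_l^2=\sum_{A\in\A^{(l)}}\nu(A)^2/P(A)$. By Taylor's formula, probabilities in the range~\eqref{range} satisfy $\frac13|\mu-\nu|_l^2\le\mathrm{KL}_l(\mu\|\nu)\le|\mu-\nu|_l^2$. In the spirit of the telescoping argument of~\cite{Cs}, Jensen's inequality gives
\[
\sum_{l\le k}\big(\mathrm{KL}_l(\PP_n\|\tP^{(l-1)})-\mathrm{KL}_l(\PP_n\|\PP_l')\big)=\PP_n(\log(r_1\cdots r_k))\le\log\tP^{(k)}(\mathcal X)=0 .
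\]
Since $|\delta_0(A)|\le|\delta_0(\bar\chi_l\one_A)|$, it follows that
\[
\sum_{l\le k}|\PP_n-\tP^{(l-1)}|_l^2\le3\sum_{l\le k}|\PP_n-\PP_l'|_l^2\le3(\Xi+\Xi')^2 .
\]
By~\eqref{range}, $p_l|u_l|^2\le4|\PP'_l-\tP^{(l-1)}|_l^2$. Hence $H_k\le4(1+\sqrt3)^2\Theta^2\le36\Theta^2$, which completes the induction. Now~\eqref{det1} follows from~\eqref{exact}. For~\eqref{det2}, subtract~\eqref{vac} from~\eqref{exact} and use $|U_N-O_N|^2=|U_N|^2-1\le H_Ne^{H_N}$.
\end{proof}

Under (VC) or (BR) there are maps $\pi_s:\F\to\F$, $s\ge0$, taking at most $2^{2^s}$ values, such that $\|f-\pi_sf\|_P\le\varepsilon_s$, where $(\varepsilon_s)$ is nonincreasing and $J_s=\sum_{r\ge s}2^{r/2}\varepsilon_r\le C_\F$.

\begin{lem}\label{mom}
For all $q\ge2$, $N\le N_0$ and $g$,
\begin{align}
\|\Lambda_N(g)\|_q+\|L_N(g)\|_q&\le C\omega_q[g]/\sqrt n,&\|\beta_n^{(N)}(g)\|_q&\le C\lambda\omega_q\|g\|_P,\label{m1}\\
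\|\Theta\|_q&\le C\kappa\omega_q,&\|\Gamma\|_q&\le CK^{1/q}\omega_q\sqrt{K/n},\label{m2}\\
\big\|\sup_{f\in\F}|\Lambda_N(f)|\big\|_q&\le C_\F\,\omega_q/\sqrt n,&\big\|\|\beta_n^{(N)}\|_\F\big\|_q&\le C_\F\lambda\omega_q.\label{m3}
\end{align}
If $P$ and $\F$ are fixed and $\kappa=O(1)$, then also
\begin{equation}\label{m4}
\lim_{s\to\infty}\limsup_{n\to\infty}\max_{N\le N_0}\sqrt n\,\E\sup_{f\in\F}|\Lambda_N(f-\pi_sf)|=0 .
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} We unroll~\eqref{lift}. Put $g_N=g$, $\hat h_k=\Pi_kg_k$ and $g_{k-1}=\chi_k\otimes T_kg_k$. Then $\gamma_{k-1}\|g_{k-1}\|_P^2=\gamma_k(\|g_k\|_P^2-\|\hat h_k\|_P^2)$, and so
\begin{equation}\label{energy}
\|g_k\|_P^2\le e\|g\|_P^2,\quad\sum_k\gamma_k\|\hat h_k\|_P^2\le e\|g\|_P^2,\quad\sum_k\sqrt{\gamma_k}\|\hat h_k\|_\infty\le\sqrt{eK}\|g\|_P .
\end{equation}
Telescoping gives $g_0=\bar\chi_N\otimes g-\sum_k\bar\chi_k\otimes\hat h_k$. Therefore
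\[
\Lambda_N(g)=\delta_0(\bar\chi_N\otimes g)-R(g)+R'(g),
\]
\[
R(g)=\delta_0\Big(\sum_k\bar\chi_k\otimes\hat h_k\Big),\qquad R'(g)=\sum_kO_k\otimes\eta_k(\hat h_k),
\]
and $\beta_n^{(N)}(g)=\sqrt n\ip{O_N}{R'(g)}$.\medskip

\noindent\textbf{Step 2.} We claim that both $Z=\sqrt nR$ and $Z=\sqrt{n_*}R'$ satisfy
\begin{equation}\label{incr}
\|Z(g)\|_q\le C\omega_q\|g\|_P .
\end{equation}
The function inside $R$ is $\bar\chi_N\otimes g-g_0$. By~\eqref{energy} its norm $[\,\cdot\,]$ is at most $C\|g\|_P$, which settles the first case.

Under (GR), consider a group $I$ and let $\nu=\min_{k\in I}n_k\ge n$. Its contribution to $R'$ has the law of a sum of independent centered vectors, one for each individual of each source. By~\eqref{ros} its $L^q$ norm is at most $C\omega_q\nu^{-1/2}(\sum_{k\in I}\|\hat h_k\|_P^2)^{1/2}$. Summing over the groups, with the Cauchy--Schwarz inequality and~\eqref{energy}, gives~\eqref{incr}.

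Under (CS), $R'(g)$ is a centered empirical mean of the function
\[
\sum_kO_k\otimes\hat h_k=O_N\otimes g-g_0+\sum_kO_{k-1}\otimes(\chi_k-o_k)\otimes T_kg_k .
\]
The terms of the last sum are pointwise orthogonal, because $\chi_k-o_k\perp o_k$. Their squared norms are at most $ew_k\|g\|_P^2$. So the right side has $L^2(P)$ norm at most $C\|g\|_P$, while the left side is bounded by $\sqrt{eK}\|g\|_P$. Again~\eqref{ros} gives~\eqref{incr}.

Together with~\eqref{pyth}, this proves~\eqref{m1}. There are at most $K$ cells in all, and each has $[\one_A/\sqrt{P(A)}]\le2$. Hence~\eqref{ros} and Minkowski's inequality give
\begin{equation}\label{xi}
\sqrt n\|\Xi\|_q+\sqrt{n_*}\|\Xi'\|_q\le C\omega_q\sqrt K .
\end{equation}
This bounds $\Theta$. The bound on $\Gamma$ follows from~\eqref{ros}, \eqref{m1} and $[\one_A/P(A)]\le2\sqrt K$.\medskip

\noindent\textbf{Step 3.} We chain $Z$, stopping at level $K$. Fix $s$ and let $s'$ be the least integer $s'\ge s$ with $2^{s'}\ge K$. For $s\le r<s'$ there are at most $8^{2^r}$ functions $\pi_{r+1}f-\pi_rf$. Apply~\eqref{incr} with the exponent $q_r=\max(q,2^r)$. As $2^r<K$, we have $\omega_{q_r}\le2^{1+r/2}\omega_q$, and thus
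\[
\big\|\sup_f|Z(\pi_{r+1}f-\pi_rf)|\big\|_q\le C\omega_q2^{r/2}\varepsilon_r .
\]
For the remainder, expand each $\hat h_k$ over the cells. The Cauchy--Schwarz inequality and~\eqref{energy} give $|R(g)|\le\sqrt e\,\Xi\|g\|_P$ and $|R'(g)|\le\sqrt e\,\Xi'\|g\|_P$ for all $g$ simultaneously. By~\eqref{xi}, $\sup_f|Z(f-\pi_{s'}f)|$ has $L^q$ norm at most $C\omega_q\sqrt K\varepsilon_{s'}\le C\omega_q2^{s'/2}\varepsilon_{s'}$. Altogether
\begin{equation}\label{chain}
\big\|\sup_f|Z(f-\pi_sf)|\big\|_q\le C\omega_qJ_s .
\end{equation}
Taking $s=0$ and using~\eqref{incr} for the two values of $\pi_0$, we get $\|\sup_f|Z(f)|\|_q\le C_\F\omega_q$.\medskip

\noindent\textbf{Step 4.} It remains to treat $\alpha_n(\bar\chi_Nf)$. Let $\mathcal R(\mathcal G)=\E\sup_{g\in\mathcal G}|n^{-1/2}\sum_i\sigma_ig(X_i)|$, with independent random signs $\sigma_i$. For every measurable set $A$, contraction gives $\mathcal R(\one_A\mathcal G)\le\mathcal R(\mathcal G)$. The entropy integral inequalities with envelope $M_\F\one_A$ (Theorems 2.14.1 and 2.14.2 of~\cite{VW}) give
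\[
\mathcal R(\one_A\F)\le C_\F P(A)^a,
\]
with $a=1/2$ under (VC) and $a=(1-r_0)/2$ under (BR).

Let $Y$ be an independent standard Gaussian vector and $\zeta=\ip Y{\bar\chi_N}$. We have $|v|=\sqrt{\pi/2}\,\E|\ip Yv|$ for every $v$, and $\E_YP(|\zeta|>x)\le2e^{-x^2/6}$. By symmetrization and Jensen's inequality, for $\mathcal G=\F$ or $\mathcal G\subset\F-\F$,
\begin{align*}
\E\sup_{g\in\mathcal G}|\alpha_n(\bar\chi_Ng)|&\le C\,\E_Y\mathcal R(|\zeta|\mathcal G)\le C\int_0^\infty\E_Y\mathcal R(\one_{\{|\zeta|>x\}}\mathcal G)\,dx\\
&\le C\int_0^\infty\min\big(\mathcal R(\mathcal G),C_\F e^{-ax^2/6}\big)\,dx .
\end{align*}
For $\mathcal G=\F$ this is at most $C_\F$. Changing one $X_i$ changes the supremum by at most $2\sqrt eM_\F/\sqrt n$, so the bounded differences inequality bounds its $L^q$ norm by $C_\F\sqrt q$. This proves~\eqref{m3}. For $\mathcal G=\{f-\pi_sf:f\in\F\}$ we have $\lim_s\limsup_n\mathcal R(\mathcal G)=0$, because $\F$ is Donsker (Lemma 2.3.11 of~\cite{VW}). With~\eqref{chain}, this proves~\eqref{m4}.
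\end{proof}

\subsection{Proof of Proposition~\ref{lin}}

Take $B=B_1$. Since $\kappa\le1$, we have $\omega_q\le5\sqrt q$ for $q\le8n/K$. The first moment bound follows from~\eqref{det2}, \eqref{m2} and~\eqref{m3} by H\"older's inequality with exponents $2q$. The second is contained in~\eqref{m3}.

To bound $\PP(B^c)$ we may assume that $n/K^2$ exceeds a large constant. Apply Markov's inequality and~\eqref{m2}, with $q=cn/K^2$ for $\Theta$ and $q=cn/K$ for $\Gamma$. For $c$ small this gives $\PP(B^c)\le e^{-cn/K^2}+Ke^{-cn/K}$, which suffices because $K\le n/K$.\qed

\subsection{Proof of Theorem~\ref{strong}}

\textbf{Step 1.} Apply Proposition~\ref{lin} with $q=4\log n$, Markov's inequality, and a union bound over $N\le N_0\le\sqrt n$. Since $\PP(B^c)\le C\exp(-c\log^3n)$, outside an event of probability $O(n^{-3})$ we have, for all $N\le N_0$,
\begin{equation}\label{s1}
\|\ta^{(N)}-\alpha_n\circ S_N-\beta_n^{(N)}\|_\F\le C_\F\kappa\log n,\qquad\|\beta_n^{(N)}\|_\F\le C_\F\lambda\sqrt{\log n}.
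\end{equation}

\noindent\textbf{Step 2.} We discretize as in~\cite{BM}. Let $\varepsilon=(\log n/\sqrt n)^{1/(1+\nu_0)}$ under (VC), and $\varepsilon=(4b_0^2/\log n)^{1/2r_0}$ under (BR). Choose an $\varepsilon$-net of $\F$ in $L^2(P)$, of cardinality $M\le C_\F\varepsilon^{-\nu_0}$ or $M\le n^{1/4}$ respectively. Let $\Psi_k=(\one_A/\sqrt{P(A)})_{A\in\A^{(k)}}$ and $\Psi=(\Psi_k)_{k\le N_0}$. This vector has at most $K$ coordinates, and $|\Psi|^2\le K$.

Apply Lemma~\ref{coupling} of the Appendix, with $q=4\log n$, to the centered vector made of $\Psi$ and of the net. Draw the Gaussian vector from its conditional law given the empirical one, then extend it to a bridge $\G_n$ by Gaussian conditioning. This uses only additional independent randomness, and leaves the joint law of the sample and the sources unchanged. With probability at least $1-n^{-4}$, both $|(\alpha_n-\G_n)(\Psi)|$ and the maximum of $|\alpha_n-\G_n|$ over the net are at most
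\[
C_\F(K+M)(\log n)^{3/2}/\sqrt n\le C_\F\big(\kappa(\log n)^{3/2}+v_n\big).
\]
Consider the oscillations of $\alpha_n$ and $\G_n$ over pairs of $\F$ at distance at most $\varepsilon$. Their expectations are at most $C_\F(\varepsilon\sqrt{\log n}+\log n/\sqrt n)$ under (VC), and $C_\F(\varepsilon^{1-r_0}+\varepsilon^{-2r_0}/\sqrt n)$ under (BR). This follows from Corollary 5.1 of~\cite{CCK}, Lemma 3.4.2 of~\cite{VW} and Dudley's bound. At probability level $n^{-4}$, Talagrand's inequality~\cite{Tal} and Gaussian concentration multiply these bounds by a constant and add $C_\F(\varepsilon\sqrt{\log n}+\log n/\sqrt n)$. All these terms are at most $C_\F v_n$. Finally~\eqref{pyth} gives, for all $N$ and $f$,
\[
|(\alpha_n-\G_n)(S_Nf)|\le|(\alpha_n-\G_n)(f)|+\|f\|_P\,|(\alpha_n-\G_n)(\Psi)| .
\]
With~\eqref{s1} this proves~\eqref{new}.\medskip

\noindent\textbf{Step 3.} Under (IND), apply Lemma~\ref{coupling} to each source separately, with $q=4\log n_k$ and independent randomizations. This produces bridges $\G'_k$ on $\A^{(k)}$ such that $\G_n,\G_1',\dots,\G'_{N_0}$ are independent and, with probability at least $1-n^{-4}$ for each $k$,
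\[
|(\sqrt{n_k}\eta_k-\G_k')(\Psi_k)|\le\frac{C(\log n_k)^{3/2}}{p_k\sqrt{n_k}}\le\frac{C(\log n)^{3/2}}{p_k\sqrt n}.
\]
Since $\|h_{k,N}(f)\|_P\le M_\F$ and $n\le n_k$, summing over $k$ shows that every $\beta_n^{(N)}$ is within $C_\F\kappa(\log n)^{3/2}$ of $\tG_n^{(N)}-\G_n^{(N)}$. This proves~\eqref{newind}.\qed

\subsection{Proof of Theorem~\ref{weak}}\label{pweak}

In Steps 1 to 3 we fix $t$, and constants may depend on $t$ and on an upper bound for $\kappa$.\medskip

\noindent\textbf{Step 1.} We expand to second order. Let $[g]\le1$ and $\psi_k=e_k\otimes T_{k-1,N}g$. Then $\|\psi_k\|_P\le1$, $[\psi_k]\le2$ and $[\phi_k]\le2/p_k$. Iterating~\eqref{rec} gives
\[
\delta_N(g)=L_N(g)+\beta_n^{(N)}(g)/\sqrt n+\sum_{k\le N}\ip{u_k}{\delta_{k-1}(\psi_k)} .
\]
If $x=\eta_k(\phi_k)$ and $y=\delta_{k-1}(\phi_k)$, then $u_k+y$ has coordinates $(x_j+y_j^2)/(1+y_j)$. On $B_t$ we have $|y_j|\le e^{18t^2}\Gamma\le1/2$, so $|u_k+y|\le2|x|+C\Gamma|y|$. Moreover $\|x\|_2\le\lambda/(p_k\sqrt n)$ and $\|\Gamma\|_4\le CK^{3/4}/\sqrt n$. By~\eqref{det1}, \eqref{m1} and H\"older's inequality,
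\begin{equation}\label{second}
\begin{gathered}
\ta^{(N)}(g)=\alpha_n(S_Ng)+\beta_n^{(N)}(g)-\sqrt n\sum_{k\le N}\ip{\delta_{k-1}(\phi_k)}{\delta_{k-1}(\psi_k)}+\mathcal E,\\
\E\,\one_{B_t}|\mathcal E|\le C\kappa\big(\lambda+K^{3/4}/\sqrt n\big).
\end{gathered}
\end{equation}
Let $Q=\sum_{k\le N}\ip{L_{k-1}(\phi_k)}{L_{k-1}(\psi_k)}$. By~\eqref{drift}, $b^{(N)}(g)=-n\E Q$. Put $D_k=\delta_k-L_k-b^{(k)}/n$. The sum in~\eqref{second} equals $Q+Q_1+Q_2+Q_3$, where
\begin{gather*}
Q_1=\frac1n\sum_k\ip{L_{k-1}(\phi_k)}{b^{(k-1)}(\psi_k)},\qquad Q_2=\frac1n\sum_k\ip{b^{(k-1)}(\phi_k)}{\delta_{k-1}(\psi_k)},\\
Q_3=\sum_k\big(\ip{L_{k-1}(\phi_k)}{D_{k-1}(\psi_k)}+\ip{D_{k-1}(\phi_k)}{\delta_{k-1}(\psi_k)}\big).
\end{gather*}

\noindent\textbf{Step 2.} We show that
\begin{equation}\label{force}
\sqrt n\,\big(\|Q-\E Q\|_2+\|Q_1\|_2+\E\,\one_{B_t}|Q_2|\big)\le C\big(\sqrt{K/n}+K^{3/2}/n\big).
\end{equation}
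For every $v\in L^2(P)$ and $l\ge0$, Pythagoras' theorem gives
\begin{equation}\label{fwd}
\sum_{k>l}\|\Pi_kT_{k-1}\cdots T_{l+1}v\|_P^2\le\|v\|_P^2 .
\end{equation}
For $A\in\A^{(k)}$, let $a_{k,A}$ and $a'_{k,A}$ be the centered versions of $S_{k-1}\one_A/\sqrt{P(A)}$ and $S_{k-1}(\one_AT_{k-1,N}g)/\sqrt{P(A)}$. The dual form of~\eqref{fwd} with $l=0$ shows that, for all vectors $z_{k,A}$,
\begin{equation}\label{bessel}
\Big\|\sum_{k,A}a_{k,A}z_{k,A}\Big\|_P^2\le\sum_{k,A}|z_{k,A}|^2 .
\end{equation}
We have $Q=n^{-2}\sum_{i,i'}F(X_i,X_{i'})$ with $F(x,x')=\sum_{k,A}a_{k,A}(x)a'_{k,A}(x')$, a kernel centered in each variable. By~\eqref{bessel}, $\E|F(X_1,X_2)|^2\le\sum\|a'_{k,A}\|_P^2\le K$. On the diagonal,
\[
\|F(X_1,X_1)\|_2\le2\sum_k\|\phi_k\|_P\|S_{k-1}\psi_k\|_\infty\le CK^{3/2}.
\]
Hence $\E|Q-\E Q|^2\le C(K/n^2+K^3/n^3)$.

By the Riesz representation of each term of~\eqref{drift}, there are real functions $y_l$ with $\|y_l\|_P\le1/p_l$ such that $b^{(k)}(v)=\sum_{l\le k}P(y_lT_{l,k}v)$ for all $k$ and $v$. In particular $|b^{(k-1)}(\psi_k)|\le K$, and~\eqref{bessel} gives $\sqrt n\|Q_1\|_2\le K^{3/2}/n$. Lastly, by~\eqref{fwd},
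\[
\sum_k|b^{(k-1)}(\phi_k)|\le\sum_l\sum_{k>l}p_k^{-1/2}\|\Pi_kT_{k-1}\cdots T_{l+1}y_l\|_P\le\sqrt K\sum_l\|y_l\|_P\le K^{3/2}.
\]
Since $\E\,\one_{B_t}|\delta_{k-1}(\psi_k)|\le C/\sqrt n$, this bounds $Q_2$ and proves~\eqref{force}.\medskip

\noindent\textbf{Step 3.} Assume the hypotheses of (a). Let $\Delta_k=\sup\sqrt n\,\E\,\one_{B_t}|D_k(g)|$, the supremum being over all $g$ with $[g]\le1$, in all Euclidean spaces. For such $g$, \eqref{det1} and~\eqref{m1} show that $V=\sqrt n\one_{B_t}|D_k(g)|$ is bounded in $L^2$. They also show that, for $[g']\le1$, the variables $Z=\sqrt n|L_k(g')|$ and $Z=\sqrt n\one_{B_t}|\delta_k(g')|$ satisfy $\|Z\|_q\le C\sqrt q$ for $2\le q\le n/K$. Since $n/K\to\infty$, for each fixed $x>0$ and all large $n$,
\[
\E(VZ)\le x\,\E V+\|V\|_2\|Z\|_4\,\PP(Z>x)^{1/4}\le x\Delta_k+Ce^{-cx^2}.
\]
Apply this to each term of $Q_3$. With~\eqref{second}, \eqref{force} and $\|\beta_n^{(N)}(g)\|_2\le C\lambda$, we get, uniformly in $N\le N_0$,
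\[
\Delta_N\le o(1)+Ce^{-cx^2}+Cx\sum_{k\le N}\frac{\Delta_{k-1}}{p_k\sqrt n}.
\]
The discrete Gronwall inequality yields $\limsup_n\max_N\Delta_N\le Ce^{-cx^2+Cx}$. Letting $x\to\infty$ shows that $\max_N\Delta_N\to0$.

By~\eqref{m2}, $\Theta$ is bounded in $L^2$ and $\Gamma\to0$ in probability. Thus $\lim_{t\to\infty}\limsup_n\PP(B_t^c)=0$, and for every $f\in\F$,
\begin{equation}\label{point}
\ta^{(N)}(f)-\alpha_n(S_Nf)-b^{(N)}(f)/\sqrt n\to0\quad\text{in probability.}
\end{equation}

\noindent\textbf{Step 4.} Restrict the processes to the finite set $\pi_s(\F)$. In case (a), \eqref{point} reduces the claim to comparing $\alpha_n\circ S_N$ with $\G^{(N)}$. In case (b), Proposition~\ref{lin} reduces it to comparing $\alpha_n\circ S_N+\beta_n^{(N)}$ with $\tG^{(N)}$. In each case the first vector has the law of a sum of independent centered terms of size $O(\sqrt{K/n})=o(1)$. It has the same covariance as the second, and this covariance is bounded by~\eqref{var}. Lindeberg's theorem, applied along subsequences on which the covariance converges, proves the claim on $\pi_s(\F)$.

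It remains to let $s\to\infty$. The error made by replacing $f$ with $\pi_sf$ in $\ta^{(N)}$ is uniformly small in probability, by~\eqref{det1} and~\eqref{m4}. For the drift it is at most $\kappa\varepsilon_s$. The Gaussian processes have variance at most $\|g\|_P^2$ at $g$, by~\eqref{var}, so chaining bounds their expected error by $CJ_s\to0$. This proves both convergences. The equivalence in (a) follows by considering one-dimensional marginals, whose variances are bounded.\qed

\subsection{Proof of Theorem~\ref{lower}}\label{plower}

Here $K=N_0m$ and $\rho=\kappa+\lambda$. Let $B=B_1$, so that $\PP(B^c)\le C\kappa^4$, and write $Y=\ta^{(N_0)}(f)$. By~\eqref{det1} and~\eqref{m1}, $\|\one_B(Y-W)\|_2\le C$. By the Paley--Zygmund inequality it is enough to obtain
\begin{equation}\label{goal}
\E\,\one_B|Y-W|\ge c\rho .
\end{equation}
We describe each partition by its label in $\{1,\dots,m\}$. Since $P$ has no atoms, any joint law of $f$ and of the labels under which $f$ is a fair sign can be realized on $[0,1]$.\medskip

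\noindent\textbf{Step 1.} We first compute the bias, for arbitrary partitions. By~\eqref{det2}, \eqref{m1} and~\eqref{m2}, $\|\one_B(\delta_k-L_k)(g)\|_2\le C\rho[g]/\sqrt n$. Hence~\eqref{second} shows that $\E\,\one_B|Y-Y'|\le C\kappa\rho$, where
\[
Y'=\alpha_n(S_{N_0}f)+\beta_n^{(N_0)}(f)-\sqrt n\,Q .
\]
Now $\E Y'=b^{(N_0)}(f)/\sqrt n$ and $\E W=0$. Both variables are bounded in $L^2$, so $B^c$ contributes at most $C\kappa^2$ to their means. Therefore
\begin{equation}\label{bias}
\big|\E\,\one_B(Y-W)-b^{(N_0)}(f)/\sqrt n\big|\le C\kappa\rho .
\end{equation}

\noindent\textbf{Step 2.} The first example has a large drift. Let $\A^{(2i-1)}$ and $\A^{(2i)}$ have labels $V_i$ and $V_i'$. Given $f$, the pairs $(V_i,V_i')$ are independent and have uniform margins. If $f=1$ then $V_i'=V_i$, and if $f=-1$ then $V_i'$ is independent of $V_i$. Take independent sources.

Each label is independent of $f$, so $T_{k,N_0}f=f$ for all $k$. Each label of another pair is independent of $(f,V_i,V_i')$, so the corresponding $T_l$ merely centers functions of this triple. The odd steps therefore contribute zero to~\eqref{drift}. For step $2i$ we have $P(f\one_{V_i'=j})=0$ and
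\[
\Pi_{2i-1}\one_{V_i'=j}=\tfrac12\big(\one_{V_i=j}+\tfrac1m\big),\qquad\Pi_{2i-1}(f\one_{V_i'=j})=\tfrac12\big(\one_{V_i=j}-\tfrac1m\big).
\]
So the covariance in~\eqref{drift} equals $-(m-1)/4m^2$ for each cell, and
\[
b^{(N_0)}(f)=\lfloor N_0/2\rfloor\,(m-1)/4\ge K/24 .
\]
For $\rho$ small, \eqref{bias} gives $\E\,\one_B|Y-W|\ge\kappa/48$.\medskip

\noindent\textbf{Step 3.} In the second example the errors of the sources add up. In each group select a source of least size. Put $a_k=\sqrt{n_*/n_k}$ if $k$ is selected and $a_k=0$ otherwise, so that $\sum_ka_k^2=1$. Let the labels $V_k$ be independent and uniform, let $\xi_k=(-1)^{V_k}$, and let the conditional mean of $f$ given all the labels be $\sin(\sum_ka_k\xi_k)$. Then
\[
h_{k,N_0}(f)=\theta_k\xi_k,\qquad\theta_k=\sin a_k\prod_{l\ne k}\cos a_l\in[a_k/3,a_k],
\]
because $\prod_l\cos a_l\ge1-\sum_la_l^2/2=1/2$. The function $f_0=S_{N_0}f=f-\sum_k\theta_k\xi_k$ has a symmetric law and $P|f_0|^3\le C$. Its variance is at least $P\cos^2(\sum_k a_k\xi_k)\ge1/4$. By the $L^1$ Berry--Esseen theorem~\cite{Ess}, the Wasserstein distance of order one between $\alpha_n(f_0)$ and $W$ is at most $CP|f_0|^3/(\sqrt n\,\Var_Pf_0)$. Hence $\E|W|\le\E|\alpha_n(f_0)|+C/\sqrt n$.

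Let $\varsigma$ be the sign of $\alpha_n(f_0)$, drawn at random if $\alpha_n(f_0)=0$. It is a fair sign. Start from sources independent of each other, of the sample and of $\varsigma$. For each selected $k$ with $\varsigma\eta_k(\xi_k)<0$, exchange the counts of cells $2j-1$ and $2j$ for all $j$. This exchange preserves the multinomial law and reverses the sign of $\eta_k(\xi_k)$. Given the counts, it is performed with probability $1/2$ unless $\eta_k(\xi_k)=0$. So the modified source is still multinomial. Only one source in each group is modified, so (GR) holds.

Now $\alpha_n(f_0)$ and all the $\theta_k\eta_k(\xi_k)$ have a common sign. By Khintchine's inequality,
\[
\E|\alpha_n(f_0)+\beta_n^{(N_0)}(f)|\ge\E|\alpha_n(f_0)|+c\sqrt n\sum_k\frac{a_k}{\sqrt{n_k}}=\E|\alpha_n(f_0)|+c\lambda .
\]
Proposition~\ref{lin} with $\F=\{f\}$ and the bound $\PP(B^c)\le C\kappa^4$ then give
\[
\E\,\one_B|Y-W|\ge\E\,\one_B|Y|-\E|W|\ge c\lambda-C\kappa .
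\]
Use this example if $c\lambda\ge2C\kappa$, and the first example otherwise. In both cases~\eqref{goal} holds.\qed

\appendix
\section{A coupling with explicit dependence on the exponent}\label{cpl}

Let $\mathcal W_q$ be the Euclidean Wasserstein distance of order $q$. Bounds of the following type are known for $q=2$~\cite{Zhai,EMZ}, and for fixed $q$ with an unspecified constant~\cite{FSWW}. We need $q$ of order $\log n$, so we include a proof. It follows the method of Bonis~\cite{Bon}, with Bessel's inequality used as in~\cite{FSWW}.

\begin{lem}\label{coupling}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $\R^d$ with covariance $\Sigma$ and $|\xi_i|\le a$, and let $S=\sum_i\xi_i$. For $q\ge\max(2,\log n)$,
\[
\mathcal W_q\big(S,\mathcal N(0,n\Sigma)\big)\le Ca\sqrt d\,q^{3/2}.
\]
\end{lem}

\begin{proof}
By scaling let $a=1$. Let $Z$ be an independent standard Gaussian vector. For $0\le t\le1$ put
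\[
s=\sqrt{1-t},\qquad\tau=t+1/n,\qquad\Sigma_t=tn\Sigma+q^2I,\qquad F_t=sS+\Sigma_t^{1/2}Z .
\]
The laws of $F_0$ and $F_1$ are within $q\|Z\|_q\le q^{3/2}\sqrt d$ of those of $S$ and $\mathcal N(0,n\Sigma)$. The law of $F_t$ solves the continuity equation with velocity $\E[\partial_tF_t\mid F_t]$. Its speed in $\mathcal W_q$ is at most the $L^q$ norm of this velocity (Theorem 8.3.1 of~\cite{AGS}), so
\begin{equation}\label{flow}
\mathcal W_q(F_0,F_1)\le\int_0^1\big\|\E[S-sn\Sigma\Sigma_t^{-1/2}Z\mid F_t]\big\|_q\frac{dt}{2s}.
\end{equation}
Take independent copies $\xi_i'$, and put
\[
\zeta_i=\xi_i-\xi_i',\qquad h_i=s\Sigma_t^{-1/2}\zeta_i/2,\qquad\ell_i=\exp(-\ip{h_i}Z-|h_i|^2/2).
\]
Then $|h_i|\le1/q$. Since $\Sigma_t\succeq n\tau\Sigma$, we also have $\E h_ih_i^{\mathsf T}\preceq I/(n\tau)$. For bounded $\varphi$, a Gaussian shift gives $\E[\zeta_i\ell_i\varphi(F_t)]=\E[\zeta_i\varphi(F_t-s\zeta_i/2)]$. This is zero, because $S-\zeta_i/2$ is symmetric in $\xi_i$ and $\xi_i'$. So the conditional expectation in~\eqref{flow} equals $\E[V_1+V_2\mid F_t]$, where
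\[
V_1=\sum_i\big(\zeta_i(1-\ell_i)-\E[\zeta_i(1-\ell_i)\mid Z]\big),\qquad V_2=n\E[\zeta_1(1-\ell_1-\ip{h_1}Z)\mid Z].
\]
We use the Hermite expansion of $\ell_i$ in $Z$, together with hypercontractivity: the $L^q$ norm of a Euclidean-valued Gaussian chaos of degree $k$ is at most $q^{k/2}$ times its $L^2$ norm. Given $h_i$, this bounds the $L^q$ norm of $1-\ell_i$ by $C\sqrt q|h_i|$. Symmetrization, the inequalities of Khintchine and Minkowski, and then~\eqref{ros}, give
\[
\|V_1\|_q\le Cq\Big\|\sum_i|h_i|^2\Big\|_q^{1/2}\le Cq\sqrt{d/\tau}.
\]
The chaos of degree $k\ge2$ of $V_2$ has $L^2$ norm $n|\E\,\zeta_1\otimes h_1^{\otimes k}|/\sqrt{k!}$. Degrees $0$ and $1$ are absent, and degree $2$ vanishes by symmetry. Bessel's inequality in the last factor gives
\[
n|\E\,\zeta_1\otimes h_1^{\otimes k}|\le n(n\tau)^{-1/2}\big(\E|\zeta_1|^2|h_1|^{2k-2}\big)^{1/2}\le2\sqrt d\,q^{2-k}/\tau .
\]
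Summing over $k\ge3$ yields $\|V_2\|_q\le C\sqrt{dq}/\tau$. Hence~\eqref{flow} is at most $C\sqrt d\,(q+\sqrt q\log(en))\le C\sqrt d\,q^{3/2}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Alb} M. Albertus. Raking-ratio empirical process with auxiliary information learning. \emph{ESAIM Probab. Stat.} 24 (2020), 435--453. arXiv:1901.08519.
\bibitem{AB} M. Albertus and P. Berthet. Auxiliary information: the raking-ratio empirical process. \emph{Electron. J. Stat.} 13 (2019), 120--165.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{BM} P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. \emph{IMS Lecture Notes Monogr. Ser.} 51 (2006), 155--172.
\bibitem{BRW} P. J. Bickel, Y. Ritov and J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} 19 (1991).
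\bibitem{Bon} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178 (2020).
\bibitem{CGS} H. Cardot, C. Goga and M.-A. Shehzad. Calibration and partial calibration on principal components when the number of auxiliary variables is large. arXiv:1406.7686.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42 (2014).
\bibitem{Cs} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975).
\bibitem{DS} W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{Ann. Math. Statist.} 11 (1940).
\bibitem{DV} J. A. Dever and R. Valliant. A comparison of variance estimators for poststratification to estimated control totals. \emph{Survey Methodology} 36 (2010).
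\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020).
\bibitem{Ess} C.-G. Esseen. On mean central limit theorems. \emph{Kungl. Tekn. H\"ogsk. Handl.} 121 (1958).
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
\bibitem{HI} J. K. Hellerstein and G. W. Imbens. Imposing moment restrictions from auxiliary data by weighting. \emph{Rev. Econ. Stat.} 81 (1999).
\bibitem{IK} C. T. Ireland and S. Kullback. Contingency tables with given marginals. \emph{Biometrika} 55 (1968).
\bibitem{LMPH} L. Liu, R. Mehta, S. Pal and Z. Harchaoui. The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.
\bibitem{NS} W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72 (2004).
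\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).
\bibitem{PS} F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. arXiv:1801.01797.
\bibitem{Tal} M. Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.} 126 (1996).
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Zhai} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170 (2018).
\end{thebibliography}

\end{document}
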